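# WHAT CAN MAKE NON-ORTHOGONAL JOINT DIAGONALIZATION CONVERGE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-orthogonal joint diagonalizers are often defined by a stationarity equation, with no guarantee that a solution exists or can be reached. We show that the equation shared by FFDIAG and U-WEDGE has a hidden cost function when the matrices are positive semidefinite with a non-singular sum. For such data, at any noise level, a solution exists and a non-holonomic flow converges to one from every starting point. A closed-form iteration on $n\times n$ matrices brings the normalized residuals of the equation down to $\tau$ in at most $n+7\tau^{-2}n\ln n$ rank-one updates. The global minimizer of the cost obeys a dimension-free error bound when the normalized noise is at most $1/2$. In contrast, even for positive definite data, the usual non-holonomic flow can have an unbounded trajectory, and the FFDIAG/U-WEDGE vector field can have periodic orbits modulo scaling.

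***Index Terms*—** Joint Diagonalization, Non-Holonomic Flow, Global Convergence, Auerbach Basis, Modulus of Uniqueness

## 1. INTRODUCTION

In Non-Orthogonal Joint Diagonalization (NOJD) one observes real symmetric $n\times n$ matrices

$$C_i\approx A_0\Lambda_iA_0^T,\qquad 1\le i\le N, \tag{1}$$

with $A_0$ non-singular and $\Lambda_i$ diagonal, and estimates $A_0$ up to scale and permutation. Afsari [1] defines the estimate as a stationary point of a non-holonomic flow, assuming that one exists. He shows that its sensitivity to infinitesimal noise is governed by the conditioning of $A_0$ and by the *modulus of uniqueness* $\rho$. This is the largest absolute cosine between two of the vectors $\lambda_k=([\Lambda_i]_{kk})_{i=1}^N$.

For finite noise three questions come first. Is there a stationary point? Does the flow reach one? Which one should be preferred? They arise equally for FFDIAG [2] and U-WEDGE [3]. The common fixed-point equation of these two algorithms differs from that of [1] by a term of second order in the noise. We answer the three questions for this equation and a simplified flow, for a class of data that includes positive semidefinite matrices with a non-singular sum. We also show that the convergence statement is false for the original flow of [1] and for the FFDIAG/U-WEDGE direction.

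The closest results known to us concern other criteria or need further assumptions. Pham [4] gives a monotone algorithm for a likelihood criterion on positive definite matrices. Li, Usevich and Comon [5] prove convergence of descent methods involving the special linear group, assuming bounded iterates. Troedsson et al. [6] study well-posedness for diagonalization by similarity. Finite perturbation bounds that do not depend on a cost function are given in [7].

Our tools are classical. Bases of extremal volume go back to Auerbach (see [8]). Column replacement and the volume estimate after one pass come from the barycentric spanner algorithm [9]. Convergence to a single point uses Łojasiewicz's method [10, 11]. What we believe is new is the link between these ideas and NOJD, the resulting theorems, and the counterexamples.

Section 2 describes the flows and Section 3 constructs the cost function. Section 4 contains the convergence and sensitivity results, and Section 5 the counterexamples.

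## 2. THREE FLOWS FOR NON-ORTHOGONAL JD

Let $B$ be non-singular with rows $b_k$, and let $A=B^{-1}$ have columns $a_k$. Put $X_i=BC_iB^T$ and $X^\circ=X-\mathrm{diag}(X)$. Collect the $(k,l)$ entries in the vector $x_{kl}=(b_k^TC_ib_l)_{i=1}^N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

The derivative of $J_1(B)=\sum_i\|X_i^\circ\|^2$ in the direction $EB$ is $4\langle E,\sum_iX_i^\circ X_i\rangle$. The matrix $\sum_iX_i^\circ X_i$ has diagonal entries $\mu_k=\sum_{j\ne k}|x_{kj}|^2$ and off-diagonal part $P+Q$, where

$$P_{kl}=x_{kl}\cdot x_{ll},\qquad Q_{kl}=\sum_{j\ne k,l}x_{kj}\cdot x_{jl}\qquad(k\ne l),$$

and $P_{kk}=Q_{kk}=0$. The flow behind [1] is

$$\dot B=-(P+Q)B. \tag{2}$$

It decreases $J_1$ and preserves $\det B$. The zero diagonal of $P+Q$ is the non-holonomic constraint, whose purpose is to prevent a reduction of $J_1$ by rescaling rows.

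The term $Q$ is quadratic in the off-diagonal entries. Deleting it leaves the first-order sensitivity formulas of [1] unchanged and gives the equation

$$P(B)=\sum_i X_i^\circ\,\mathrm{diag}(X_i)=0. \tag{3}$$

For a fixed real $s$, we associate with (3) the non-holonomic flow

$$\dot B=-P\,\mathrm{diag}\big(|x_{11}|^{-s},\dots,|x_{nn}|^{-s}\big)\,B. \tag{4}$$

The choice $s=0$ is (2) without $Q$. For $s=2$ the flow commutes with row scaling.

FFDIAG and U-WEDGE compute the zero-diagonal matrix $W$ determined by

$$|x_{ll}|^2W_{kl}+(x_{kk}\cdot x_{ll})W_{lk}=-P_{kl}\qquad(k\ne l),$$

which is defined when the $x_{kk}$ are pairwise non-collinear. Apart from damping and normalization, they replace $B$ by $(I+W)B$ and $(I-W)^{-1}B$ respectively. We have $W=0$ exactly when (3) holds, and both methods discretize

$$\dot B=WB. \tag{5}$$

This flow also commutes with row scaling.

## 3. A COST FUNCTION AND EXISTENCE OF SOLUTIONS

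**Definition 1** *The set $\{C_i\}$ is* admissible *if the quartic form $q(b)=\sum_i(b^TC_ib)^2$ is convex and is positive for $b\ne0$.*

The Hessian of $q$ is given by

$$\tfrac14\nabla^2q(b)=\sum_i\big[(b^TC_ib)\,C_i+2\,C_ibb^TC_i\big]. \tag{6}$$

So positive semidefinite matrices with a non-singular sum are admissible. Any set becomes admissible when a large enough multiple of a positive definite matrix, such as a covariance, is appended. Closeness to the model (1) is not required.

For an admissible set, $\nu=q^{1/4}$ is a norm, smooth away from $0$. Its unit sphere contains no segment, since $q$ would then be constant on a whole line. Hence the dual norm $\nu^*(a)=\max_{\nu(b)\le1}\langle a,b\rangle$ is $C^1$ away from $0$. It is also semialgebraic. The gradient

$$g(b)=\nabla\nu(b)=\nu(b)^{-3}\sum_i(b^TC_ib)\,C_ib$$

is the unique vector with $\nu^*(g)=1$ and $\langle g,b\rangle=\nu(b)$. Moreover $\nabla\nu^*(g(b))=b/\nu(b)$.

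Write $\nu_l=\nu(b_l)=|x_{ll}|^{1/2}$ and $g_l=g(b_l)$. The link with joint diagonalization is the identity

$$x_{kl}\cdot x_{ll}=\nu_l^3\,\langle b_k,g_l\rangle. \tag{7}$$

Define

$$V(A)=\sum_{l=1}^n\ln\nu^*(a_l)-\ln|\det A|. \tag{8}$$

This cost is invariant under scaling and permutation of columns. Geometrically, $2^ne^{V(A)}$ is the volume of the smallest parallelepiped with face normals $a_l$ that contains $\{q\le1\}$.

**Theorem 1** *For an admissible set and $A=B^{-1}$, the following are equivalent:*

*(i) $P(B)=0$;*

*(ii) $\nu(b_l)\,\nu^*(a_l)=1$ for every $l$;*

*(iii) $\nabla V(A)=0$.*

*The cost $V$ attains its minimum, so (3) has a non-singular solution.*

*Proof.* By (7), (i) says that each $g_l$ is parallel to $a_l$. Since $\langle a_l,b_l\rangle=1$, this is (ii). Next,

$$\nabla_{a_l}V=\frac{\nabla\nu^*(a_l)}{\nu^*(a_l)}-b_l, \tag{9}$$

and the same argument with the two norms exchanged shows that (iii) is equivalent to (ii). Finally, minimizing $V$ amounts to maximizing $|\det A|$ on the compact set $\nu^*(a_1)=\dots=\nu^*(a_n)=1$. ∎

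Condition (ii) says that the normalized rows of $B$ form an *Auerbach basis* for $\nu$. Every norm in dimension $n\ge3$ has at least $n(n-1)/2+1$ such bases [12]. Thus (3) has several solutions even for exact admissible data with $\rho<1$. Theorem 4 will show that $V$ selects the right one.

The next inequality has a constant that does not depend on the data.

**Lemma 1** *For an admissible set, if $\nu(b)=1$ and $\nu^*(a)\le1$, then*

$$\nu^*\big(a-g(b)\big)^2\le14\,\big(1-\langle a,b\rangle\big).$$

*Proof.* If $\nu(y)=\nu(z)=1$, then

$$4+z^T\nabla^2q(y)z=q(y+z)+q(y-z)\le32.$$

So $\varphi=\nu^2/2=q^{1/2}/2$ satisfies $z^T\nabla^2\varphi(y)z\le\frac14z^T\nabla^2q(y)z\le7$. By homogeneity and Taylor's formula, for every $z$,

$$\langle a,b+z\rangle\le\nu(b+z)\le\tfrac12+\varphi(b+z)\le1+\langle g(b),z\rangle+\tfrac72\nu(z)^2.$$

The maximum of $\langle a-g(b),z\rangle-\frac72\nu(z)^2$ over $z$ is $\nu^*(a-g(b))^2/14$. ∎

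## 4. CONVERGENCE AND SENSITIVITY RESULTS

The function $e^V$ is $C^1$ and semialgebraic. By the Łojasiewicz inequality [10], each $\bar A$ has a neighborhood on which

$$|V(A)-V(\bar A)|^\theta\le K\|\nabla V(A)\| \tag{10}$$

for some $\theta\in[\frac12,1)$. In proofs, $c$ and $K$ denote positive constants that may change from line to line.

### 4.1. Convergence of the Flow

**Theorem 2** *Let the set be admissible and let $s$ be real. For every non-singular $B(0)$, the solution of (4) exists for all $t\ge0$, has finite length, and converges to a non-singular solution of (3). Along it, $\det A$ is constant and each $\nu^*(a_l)$ is non-increasing.*

*If the $C_i$ are positive definite, then for almost every $B(0)$ the Hessian of $V$ at the limit is positive semidefinite.*

*Proof. Boundedness.* From $\dot A=-A\dot BA$ and (7),

$$\dot a_l=\nu_l^{3-2s}\,(g_l-\nu_la_l). \tag{11}$$

Put $\gamma_l=\nu_l\,\nu^*(a_l)-1\ge0$ and $\gamma=\sum_l\gamma_l$. Since $\langle\nabla\nu^*(a_l),g_l\rangle\le1$,

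$$\frac d{dt}\nu^*(a_l)\le-\nu_l^{3-2s}\gamma_l.$$

Also $\det A$ is constant because $P$ has zero diagonal. Hence $A$ stays in a compact subset of $\mathrm{GL}(n)$, the solution exists for all $t\ge0$, and

$$\dot V\le-c\gamma. \tag{12}$$

*Convergence.* Let $A^+$ have columns $g_l/\nu_l$. Apply Lemma 1 to $a_l/\nu^*(a_l)$ and $b_l/\nu_l$. Since $\gamma$ is bounded, this gives $\|A^+-A\|\le K\sqrt\gamma$. By (11), $\|\dot A\|\le K\sqrt\gamma$.

The matrix $BA^+$ has unit diagonal, so $\ln\det(BA^+)=O(\gamma)$ when $\gamma$ is small. Also $\nu^*(a_l)/\nu^*(a_l^+)=1+\gamma_l$. By (9), column $l$ of $\nabla V(A^+)$ is the difference between row $l$ of $A^{-1}$ and row $l$ of $(A^+)^{-1}$. Therefore, for small $\gamma$,

$$|V(A)-V(A^+)|\le K\gamma,\qquad\|\nabla V(A^+)\|\le K\sqrt\gamma. \tag{13}$$

By (12), the trajectory has a limit point $\bar A$ at which $\gamma=0$, and $v=V(A)-V(\bar A)$ decreases to $0$. If $v$ reaches $0$, the trajectory is stationary from then on. Otherwise, apply (10) at $A^+$ and use (13) to get $v^\theta\le K\sqrt\gamma$ in a neighborhood of $\bar A$. In this neighborhood,

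$$-\frac d{dt}v^{1-\theta}\ge c\,\frac{\gamma}{v^\theta}\ge c\sqrt\gamma\ge c\|\dot A\|.$$

Start at a time when $\|A-\bar A\|$ and $v$ are small. The length traveled afterwards in the neighborhood is at most $Kv^{1-\theta}$, which is too short to leave it. So the total length is finite and $A\to\bar A$. By Theorem 1, $\bar A^{-1}$ solves (3).

*Saddle points.* Let the $C_i$ be positive definite, and choose coordinates in which a given equilibrium is $A=I$. Let $H_l$ be the restriction of $\frac14\nabla^2q(e_l)$ to $e_l^\perp$. It is positive definite by (6).

The derivative of $\nabla\ln\nu$ at $e_l$ is $-1$ along $e_l$ and $H_l/q(e_l)$ on $e_l^\perp$. The inverse of this map is $\nabla\ln\nu^*$, so $V$ is smooth near $I$. For a zero-diagonal perturbation $F$ of $A$, column $l$ of $\nabla^2V[F]$ is $q(e_l)H_l^{-1}Fe_l+F^Te_l$. The linearization of (11) is $-\nu_l^{-2s}H_l$ times this vector. Diagonal perturbations lie in the kernel of both operators.

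Thus a negative direction of the Hessian gives a positive eigenvalue of the linearized flow. By the center-stable manifold theorem [13], the points whose trajectories stay near such an equilibrium form a null set. Countably many such neighborhoods cover these equilibria. The time-one map is a local diffeomorphism, so preimages of null sets are null. ∎

### 4.2. An Iteration Without Step Size

Define *step $l$* as the update

$$b_k\leftarrow b_k-\frac{x_{kl}\cdot x_{ll}}{|x_{ll}|^2}\,b_l\quad(k\ne l),\qquad b_l\leftarrow\frac{b_l}{|x_{ll}|^{1/2}}, \tag{14}$$

with the old values on the right. It takes $O(Nn^2)$ operations. A *sweep* consists of steps $1,\dots,n$. We measure the failure of (3) by the scale-invariant residuals

$$r_l=\max_{k\ne l}\frac{|x_{kl}\cdot x_{ll}|}{|x_{kk}|^{1/2}\,|x_{ll}|^{3/2}}.$$

**Theorem 3** *Let the set be admissible and start from any non-singular $B$.*

*(a) Repeated sweeps converge to a non-singular solution of (3).*

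*(b) Let $\tau>0$. After one sweep, keep applying any step $l$ for which $r_l>\tau$. After at most $7\tau^{-2}n\ln n$ such steps, every residual is at most $\tau$.*

The bound in (b) does not depend on $N$, the noise, $\rho$, the conditioning of $A_0$, or the starting point.

*Proof.* By (7), step $l$ replaces the column $a_l$ by $g_l$ and leaves the other columns unchanged. It multiplies $\det A$ by $\nu_l>0$. After the first sweep all columns have dual norm one. From then on, by Lemma 1, step $l$ lowers $V$ by

$$\ln\nu_l\ge1-\frac1{\nu_l}\ge\frac{\nu^*(g_l-a_l)^2}{14}\ge\frac{r_l^2}{14}. \tag{15}$$

The last inequality uses $r_l=\max_{k\ne l}|\langle b_k/\nu_k,\,g_l-a_l\rangle|$.

(b) Let $A^{(j)}$ be the matrix after $j$ sweeps. Let row $l$ of $Y$ be the value of $b_l$ just after step $l$ of the first sweep. It has $\nu$-norm one, and $YA^{(1)}$ is triangular with unit diagonal.

If $A'$ has columns of dual norm one, the entries of $YA'$ lie in $[-1,1]$. Hadamard's inequality gives $|\det A'|\le n^{n/2}|\det A^{(1)}|$. So $V(A^{(1)})-\min V\le\frac n2\ln n$, and (15) gives the bound.

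(a) After the first sweep the iterates stay in a compact subset of $\mathrm{GL}(n)$. Put $d_j=\|A^{(j)}-A^{(j-1)}\|$. By (15), $V(A^{(j)})-V(A^{(j+1)})\ge cd_{j+1}^2$. By (9), column $l$ of $\nabla V(A^{(j)})$ is the value of $b_l$ just after step $l$ minus its value at the end of that sweep. Hence $\|\nabla V(A^{(j)})\|\le Kd_j$ for $j\ge2$.

We finish as in [11]. Any limit point $\bar A$ is critical. Put $v_j=V(A^{(j)})-V(\bar A)$, which we may assume positive. Near $\bar A$, (10) and concavity give $v_j^{1-\theta}-v_{j+1}^{1-\theta}\ge cd_{j+1}^2/d_j$. Therefore

$$2d_{j+1}\le d_j+K\big(v_j^{1-\theta}-v_{j+1}^{1-\theta}\big).$$

Summing from a late index with $A^{(j)}$ close to $\bar A$ shows that the iterates stay near $\bar A$ and that $\sum d_j<\infty$. ∎

The proof also gives a safeguard for FFDIAG and U-WEDGE. Between steps, let either method propose a matrix with rows $b_l'$. Replace $A$ by $[g(b_1'),\dots,g(b_n')]$ if this increases $|\det A|$. Such replacements lower $V$, so the bound in (b) on the number of steps (14) still holds. The dual norm never has to be evaluated.

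### 4.3. Sensitivity at Finite Noise

**Theorem 4** *Let the set be admissible. Let $B_0$ be any non-singular matrix whose rows have $\nu$-norm one. Let $\rho<1$ be the modulus of uniqueness of the diagonal parts of the $B_0C_iB_0^T$, and suppose $\varepsilon=J_1(B_0)^{1/2}\le\frac12$. Then for every global minimizer $\hat A$ of $V$ there are a diagonal $D$ and a permutation $\Pi$ with*

$$\|B_0\hat AD\Pi-I\|\le\frac{7\varepsilon}{\sqrt{1-\rho}}. \tag{16}$$

*In particular, if (1) is exact and $\rho<1$, then $A_0$ is the only minimizer up to scale and permutation.*

*Proof.* A change of coordinates alters $V$ by a constant, so assume $B_0=I$. Write $C_i=\Lambda_i+E_i$, where $\Lambda_i$ is the diagonal part. Then $|\lambda_k|=1$ and $\sum_i\|E_i\|^2=\varepsilon^2$.

The matrix with columns $g(e_l)$ is $I+P$, where $P=P(I)$ has zero trace and $\|P\|\le\varepsilon$. Thus

$$V(\hat A)\le-\ln\det(I+P)\le\sum_{j\ge2}\varepsilon^j/j\le\varepsilon^2.$$

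Choose a positive diagonal $D$ that minimizes the nuclear norm of $\hat AD$ minus $\ln\det D$. Let $\hat AD=US$ be the polar decomposition. Stationarity in $D$ gives $S_{ll}=1$ for all $l$. So the columns $u_l$ of $U$ and $a_l$ of $\hat AD$ satisfy $1=\langle u_l,a_l\rangle\le\nu(u_l)\nu^*(a_l)$. Using $\ln q\le q-1$,

$$V(\hat A)\ge\tfrac14\Big(n-\sum_lq(u_l)\Big)-\ln\det S.$$

Since $U$ is orthogonal, $\sum_lq(u_l)=n+\varepsilon^2-J_1(U^T)$. The eigenvalues $\sigma_j$ of $S$ sum to $n$. Combining the two bounds on $V(\hat A)$,

$$\tfrac14J_1(U^T)+\sum_j(\sigma_j-1-\ln\sigma_j)\le\tfrac54\varepsilon^2. \tag{17}$$

All terms on the left are non-negative, and (17) forces $\sigma_j\le2.1$. From $\sigma-1-\ln\sigma\ge(\sigma-1)^2/(2\max\{1,\sigma\})$ we get $\|S-I\|\le2.3\,\varepsilon$.

By (17) and the triangle inequality,

$$(1+\sqrt5)^2\varepsilon^2\ge\sum_i\|(U^T\Lambda_iU)^\circ\|^2=n-\sum_l\Big|\sum_kU_{kl}^2\lambda_k\Big|^2\ge(1-\rho)\Big(n-\sum_{k,l}U_{kl}^4\Big).$$

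The doubly stochastic matrix $(U_{kl}^2)$ is an average of permutation matrices. So some permutation $\pi$ has $\sum_lU_{\pi(l)l}^2\ge\sum_{k,l}U_{kl}^4$. With matching signs, its squared distance from $U$ is at most $2(n-\sum U_{kl}^4)$. Since $2.3+\sqrt2(1+\sqrt5)<7$, we obtain (16). ∎

The order of (16) is optimal. Take $n=N=2$, unit vectors $\lambda_1,\lambda_2$ with positive entries, and $x_{12}=t(\lambda_1-\lambda_2)$. To first order in $t$, the exact joint diagonalizer is a rotation by $t$. The error is then asymptotic to $\varepsilon/\sqrt{2(1-\rho)}$.

## 5. COUNTEREXAMPLES

Throughout this section $\mathbf 1$ is the all-ones vector and $Z=\mathbf 1\mathbf 1^T-I$.

### 5.1. The Flow (2) Can Blow Up

**Theorem 5** *There are six positive definite $9\times9$ matrices and a non-singular $B(0)$ for which the solution of (2) satisfies $\|B(t)\|\to\infty$. Since $\det B$ is constant, its condition number tends to infinity.*

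The data will have a rotational symmetry that lets the flow rescale rows in spite of the constraint.

*Proof.* Identify $\mathbb R^9$ with $\mathbb C^3\oplus\mathbb R^3$. Take $C_0=\omega I$ and the three quadratic forms

$$C_j(v,u)=|v_j|^2+u_j^2+2\,\mathrm{Im}\big(\bar v_j(v_1+v_2+v_3)\big),\qquad j=1,2,3.$$

The flow depends only on $\sum_jC_j\otimes C_j$. It is therefore the same for the six matrices $(\omega I/\sqrt3\pm C_j)/\sqrt2$, which are positive definite for large $\omega$. We work with $C_0,\dots,C_3$ and choose $\omega$ at the end. Put $\kappa=1/(1+\omega^2)$.

Let $f=(f_0,\dots,f_3)$ be the associated bilinear forms. For $e_k$ and $w=\xi+\mathrm i\zeta$ in $\mathbb C^3$,

$$f_0(e_k,w)=\omega\xi_k,\qquad f_k(e_k,w)=\xi_k+(Z\zeta)_k,\qquad f_j(e_k,w)=-\zeta_j\ \ (j\ne0,k). \tag{18}$$

Solutions of (2) exist for all $t\ge0$, because $4\int\|P+Q\|^2dt\le J_1(B(0))$.

*Step 1: an invariant family.* Let $R,T$ be complex linear combinations of $I$ and $Z$, and let $S$ be a real one. Denote their rows by subscripts. Consider matrices $B$ with six *long* rows $(R_k,\pm S_k)$ and three *short* rows $(T_k,0)$.

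Permuting the three indices, and the map $u\mapsto-u$, preserve the set of data. Our family is the fixed set of these symmetries combined with the matching row permutations. Hence it is invariant under (2). The real symmetric matrix $\mathrm{Im}(\bar RT)$ is non-singular whenever $B$ is, so the condition $\mathrm{Im}(\bar RT)\succ0$ is also preserved. We impose it from now on.

*Step 2: a trap.* Multiply $B$ by a scalar so that $S_{11}=1$. Put

$$d=\min_\vartheta\|(R,S)-(e^{\mathrm i\vartheta}I,I)\|,\qquad\delta=\|T\|.$$

Let $J_L$ be the part of $J_1$ that comes from pairs of long rows. It vanishes when $d=0$. The entries in $J_L$ are $f(R_k,R_l)\pm f(S_k,S_l)$ for $k\ne l$, and $f(R_k,R_k)-f(S_k,S_k)$.

Write $R=(1+\alpha)I+\beta Z$ and $S=I+\sigma Z$. For distinct $j,k,l$ we have, to first order,

$$f_k(S_k,S_l)=\sigma,\qquad f_j(R_k,R_l)=-2\,\mathrm{Im}\,\beta,\qquad f_k(R_k,R_l)=\mathrm{Re}\,\beta+\mathrm{Im}\,\beta,$$

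$$f_k(R_k,R_k)-f_k(S_k,S_k)=2\,\mathrm{Re}\,\alpha+4\,\mathrm{Im}\,\beta.$$

These vanish together only in the direction $\mathrm{Im}\,\alpha$, which is tangent to the circle $d=0$. So for small $d$,

$$J_L\ge cd^2,\qquad\|\nabla J_L\|\ge cd. \tag{19}$$

By (18), the entries between long and short rows contribute at least $c\delta^2$ to $J_1$. Also $|\det B|\le K\delta^3$. Thus, for small $d$,

$$\frac{J_1(B)}{|\det B|^{4/9}}\ge c\,(d^2+\delta^2)^{1/3}.$$

The left side is unchanged by scalar multiplication and is non-increasing along (2). At $R=S=I$, $T=\mathrm i\delta_0I$ it is $O(\delta_0^{2/3})$. For small $\delta_0$, the trajectory from this point therefore keeps $d$ and $\delta$ as small as we wish for all time.

Any finite limit point of the trajectory is non-singular and, by LaSalle's principle, an equilibrium. It remains to exclude equilibria with small $d$ and $\delta$. Suppose that a sequence of equilibria has $d,\delta\to0$.

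*Step 3: the limiting shape.* The rotation $(v,u)\mapsto(e^{\mathrm i\vartheta}v,u)$ preserves every $C_j$, so we may assume $R\to I$. Pass to a subsequence with $T/\delta\to\Xi+\mathrm iY\ne0$. Then $Y\succeq0$.

Consider the equations $(P+Q)_{kl}=0$ with $k$ short. For $l$ long, divide by $\delta$ and use (18). The limit is $\Xi=-\kappa ZY$. For $l$ short, divide by $\delta^2$. The limit says that $Y((1-\kappa)Z^2+2I)Y$ is diagonal, and hence a multiple of $I$. After changing $\delta$ by a constant factor,

$$Y=\Big(I+\frac{1-\kappa}2Z^2\Big)^{-1/2},$$

and the short rows divided by $\delta$ tend to the rows $w_j$ of $Y(\mathrm iI-\kappa Z)$.

Together with the limiting long rows, the $w_j$ form a basis. So the columns $a_k$ with $k$ long are bounded. At an equilibrium $\nabla_{b_k}J_1=4\mu_ka_k$, which gives $\|\nabla J_L\|=O(d^2+\delta^2)$. By (19), $d=O(\delta^2)$.

By symmetry, $\mu_k$ has one value $\mu_L$ on long rows and one value $\mu_S$ on short rows. The long-short entries, of order $\delta$, dominate both. Hence $6\mu_L/(3\mu_S)\to1$, and eventually $\mu_L\ne\mu_S$.

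*Step 4: the obstruction.* Let $\Omega(v,u)=(\mathrm iv,0)$ and write $\Omega b_k=\sum_lE_{kl}b_l$. We have $\mathrm{tr}\,E=0$. Rotation invariance of $J_1$ gives $\sum_k\mu_kE_{kk}=0$ at an equilibrium. The entry $E_{kk}$ is constant on each of the two classes of rows, and $\mu_L\ne\mu_S$. So every $E_{kk}$ vanishes.

Take the long row $b_1=(R_1,S_1)$. Rotation invariance of $q(b_1)$ now gives

$$\sum_{l\ne1}E_{1l}P_{l1}=0. \tag{20}$$

At an equilibrium $P=-Q$ is symmetric. In (20), use $P_{l1}=x_{1l}\cdot x_{ll}$ for short $l$, and $P_{l1}=-Q_{1l}$ for long $l$. The limiting coefficients are read from

$$\mathrm ie_1=\sum_j(Y^{-1})_{1j}w_j+\kappa(e_2+e_3).$$

Dividing (20) by $\delta^2$ and passing to the limit gives $\Theta(\kappa)=0$, where

$$\Theta(\kappa)=\sum_{j=1}^3f(e_1,w_j)\cdot\Big[(Y^{-1})_{1j}\,f(w_j,w_j)-\kappa\,f(e_2+e_3,w_j)\Big].$$

Since $\omega^2=1/\kappa-1$, this function is analytic on $(0,1]$. At $\kappa=1$ we have $\omega=0$ and $Y=I$. By (18), $f(e_k,w_k)=0$, and for $k\ne j$ the vector $f(e_k,w_j)$ has the single non-zero component $f_j=-1$. Hence $\Theta(1)=-2$.

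So the zeros of $\Theta$ are isolated, and $\Theta(\kappa)\ne0$ for some arbitrarily large $\omega$. Such a choice gives the contradiction. ∎

### 5.2. Periodic Orbits

**Theorem 6** *Modulo row scaling, each of the following flows has a non-constant periodic orbit:*

*(a) the flow (5), for some set of positive definite $100\times100$ matrices;*

*(b) the flow (4) with $s=2$, for some set of five symmetric $3\times3$ matrices that includes $I$.*

By (a), for these data no scale-invariant cost decreases strictly along the FFDIAG/U-WEDGE direction at all non-stationary points. By (b), admissibility in Theorem 2 cannot be replaced by the presence of a definite matrix.

*Proof.* Both examples have $P(I)=0$ and are invariant, up to the signs of the $C_i$, under permutations of coordinates. At $B=I$, for distinct $j,k,l$, put

$$m=|x_{ll}|^2,\qquad h=\frac{x_{ll}\cdot x_{kk}+2|x_{kl}|^2}m,\qquad\eta=\frac{x_{ll}\cdot x_{jk}+2\,x_{lj}\cdot x_{lk}}m.$$

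Modulo scaling, use the chart $B=I+E$ with $\mathrm{diag}(E)=0$. By (6), the linearized flow is

$$\dot E_{kl}+r\dot E_{lk}=-\Big(E_{kl}+hE_{lk}+\eta\sum_{j\ne k,l}E_{lj}\Big),$$

where $r=x_{kk}\cdot x_{ll}/m$ in case (a) and $r=0$ in case (b).

The matrices $E$ fixed by all permutations of $\{2,\dots,n\}$ form a three-dimensional space, invariant under the nonlinear flow. It is spanned by $Z$ and the matrices $E_{kl}=\alpha z_k+\beta z_l$ for $k\ne l$, where $z=(n-1,-1,\dots,-1)$. The eigenvalue on $Z$ is $-(1+h+(n-2)\eta)/(1+r)$, which is negative in both examples. On $(\alpha,\beta)$ the linearization is

$$-\begin{bmatrix}1&r\\r&1\end{bmatrix}^{-1}\begin{bmatrix}1&h-\eta\\h+(n-2)\eta&1-\eta\end{bmatrix}.$$

Its trace is $-\mathcal T/(1-r^2)$ and its determinant is $\mathcal D/(1-r^2)$, where

$$\mathcal T=2-\eta-r\big(2h+(n-3)\eta\big),\qquad\mathcal D=1-\eta-(h-\eta)\big(h+(n-2)\eta\big).$$

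Suppose that, as a parameter $p$ varies, $\mathcal T$ has a simple zero at which $\mathcal D>0$ and $|r|<1$. Then a simple pair of non-real eigenvalues crosses the imaginary axis transversally, and the third eigenvalue stays off it. Hopf's theorem [14] gives non-constant periodic orbits for parameters at or near the crossing.

(a) Let $n=100$ and $y_j=\mathbf 1-11e_j$. Take the matrices $y_jy_j^T$ and $\sqrt p\,e_je_j^T$ for $1\le j\le100$, together with $\sqrt{912}\,\mathbf 1\mathbf 1^T$. Then $P_{kl}(I)=98-10-1000+912=0$. With $t=91+p/121$ we find

$$m=121t,\qquad r=10/t,\qquad h=30/t,\qquad\eta=27/t,$$

and so

$$t^2\mathcal T=2t^2-27t-26790,\qquad t^2\mathcal D=t^2-27t-8028.$$

The first polynomial has a simple root in $(122,123)$, where the second is positive.

To make the data positive definite, add the same small multiple of $I$ to each matrix. The symmetry is preserved. The equilibrium and the transversal crossing persist by the implicit function theorem.

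(b) Take $I$, $\sqrt p\,Z$, and the three matrices $2(e_ke_k^T-e_le_l^T)$ with $k<l$. Then $P(I)=0$, $m=9$, $\eta=2p/9$ and $h=\eta-\frac13$. Thus $\mathcal T=2-2p/9$ has a simple zero at $p=9$, where $\mathcal D=2/9$. ∎

## 6. CONCLUSIONS

For admissible data, the FFDIAG/U-WEDGE equation is the stationarity condition for a smallest enclosing parallelepiped. It always has a solution, and both the flow (4) and the iteration (14) reach one from every start. The modulus of uniqueness governs the accuracy of the best solution. It plays no role in existence or in our bound on the work needed to make the residuals small. Convergence can be lost by restoring the quadratic term $Q$, by using the $2\times2$ preconditioner, or by dropping admissibility.

We do not claim that the limit of (4) or (14) is always the global minimizer of $V$. The trajectories in Section 5 start on symmetric subspaces, and we have not shown that they attract open sets. Whether $P+Q=0$ has a solution for every positive definite set also remains open.
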